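# Sharp Thresholds and Polynomial-Time Recovery for Sparse, Corrupted Trifocal Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $n$ uncalibrated cameras with distinct centers from the trifocal tensors of uniformly random triples. Every tensor has an unknown nonzero scale. An adversary replaces up to a fraction $\alpha$ of the tensors at each camera, and the others are noiseless. For $\alpha<3/8$, we prove that with high probability the cameras are determined as soon as each has appeared in one triple. This happens after about $\frac13 n\log n$ triples. No earlier time suffices, and for $\alpha>3/8$ uniqueness fails even with many more triples. From the same moment on, a deterministic polynomial-time algorithm recovers rational cameras exactly in three cases: for $\alpha<3/8$ if the centers are sufficiently spread, for $\alpha<1/16$ if no plane contains a fifth of the centers, and for $\alpha=0$ with arbitrary distinct centers. The algorithm needs no initialization, and the last two cases need no conditioning assumption.

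## 1 Introduction

Synchronization assembles local measurements into a global state. In structure from motion, the state is a list of cameras, and a natural local measurement is the trifocal tensor of three views. Miao, Lerman and Kileel [1] stacked these tensors into a block tensor and showed that it has multilinear rank $(6,4,4)$ for noncollinear cameras. The difficulty is that each block is measured only up to its own scale. They proved that for generic cameras the rank constraint removes this ambiguity when all blocks are known. Their heuristic algorithm needs dense observations and mostly consistent signs. They left sparse observations, outliers and a convergence proof for future work.

We ask how few blocks, and how many wrong blocks, an efficient method can handle. Under uniform sampling, the answer to the first question is the smallest conceivable one: it suffices that every camera has been seen. At that moment the expected number of pairs of triples sharing two cameras is only $O(\log^2 n)$. Thus there is almost nothing to glue, and almost no short cycle on which to test a measurement.

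**Directly relevant previous works.** The closest work is [1]. For fundamental matrices, Sengupta et al. [3] estimate the scales by nonconvex optimization. Kasten et al. [4] avoid the scales by using a connected family of triples that overlap in two cameras. The theory of solvable viewing graphs [5, 6] studies uniqueness from uncorrupted data.

Guarantees with outliers are known for group synchronization, through cycle consistency on graphs [7, 8] and hypergraphs [9]. There, one known vertex determines its neighbors. Here, one known camera leaves a four-dimensional family of frames for each of its triples. Guarantees also exist for camera locations when orientations are known [10]. Kelner et al. [11] complete most of a low-rank matrix without incoherence, but their entries have no unknown scales. We know of no earlier polynomial-time guarantee for uncalibrated synchronization from nearly linearly many random triples, even without outliers.

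Several tools are borrowed. Lemma 3 is a form of weak regularity [12], proved by the boosting argument for dense models [13]. Weak regularity has been used to enumerate solutions in list decoding, for example in [14]. Our last step follows expander decoding [15], and our choice of frame is that of Tyler and Forster [16, 17]. The new ingredient is a way to apply finite-alphabet decoding to arbitrarily ill-conditioned cameras, at all scales, without accumulating errors.

**Contribution of this work.** For uniformly random triples and noiseless inliers:

- We find the exact sampling threshold and the sharp corruption threshold $3/8$ for identifying cameras with distinct centers (Theorem 1).
- We attain the sampling threshold in polynomial time for rational cameras. The tolerated corruption tends to $3/8$ as the centers become more spread (Theorem 2).
- We remove all conditioning assumptions for $\alpha<1/16$ when no plane contains a fifth of the centers. Without outliers we cover all distinct centers, including collinear ones (Theorem 3).

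## 2 Identifiability from sparse and corrupted blocks

### 2.1 Background

#### 2.1.1 Cameras and trifocal tensors

A camera is a real $3\times4$ matrix $P_i$ of rank $3$, taken up to nonzero scale. Its center is spanned by a unit vector $c_i\in\ker P_i$, and its row space is $W_i=c_i^\perp$. A *system* is a list of cameras with distinct centers. Systems $A$ and $P$ are *equivalent* if $A_i\propto P_iH$ for all $i$ and a single $H\in GL_4$.

The trifocal tensor of $(P_i,P_j,P_k)$ has entries
$$(T_{ijk})_{wqr}=(-1)^{w+1}\det[\sim P_i^w;\,P_j^q;\,P_k^r],$$
where $P^q$ is row $q$ and $\sim P^w$ omits row $w$. We use two standard facts [2].

**(F1)** If $P_j,P_k$ have distinct centers, $P_jG\propto P_j$ and $P_kG\propto P_k$, then $G$ is scalar.

**(F2)** For distinct centers, $T_{ijk}$ is nonzero and, up to scale, determines the three cameras up to equivalence. An equivalent triple $(B_i,B_j,B_k)$ can be computed by linear algebra.

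We call this triple a *local reconstruction*. It depends on the observed triple, which we omit from the notation. If $B_jG\propto A_j$ and $B_kG\propto A_k$, we call $B_iG$ the *resection* of camera $i$ from $A_j,A_k$. It is unique by (F1).

#### 2.1.2 Sampling and corruption

Draw independent uniform triples of distinct indices in $[n]$, and observe the first $m$. Let $\deg(i)$ count the observed triples containing $i$, and put $\Delta=3m/n$. Let $\tau$ be the first $m$ at which all degrees are positive. By the coupon collector estimate, $\tau=(\frac13+o(1))n\log n$ with high probability.

The *data* consist of one tensor for each observed triple. A system *$\alpha$-fits* the data if, for every $i$, all but at most $\alpha\deg(i)$ of the triples containing $i$ carry a nonzero multiple of its trifocal tensor. The true system $P$ is assumed to $\alpha$-fit the data, and the triples that match it are *clean*. A tensor with no local reconstruction is replaced by any tensor that has one.

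"With high probability" refers only to the sequence of triples, as $n\to\infty$. The cameras, scales and outliers may be chosen after seeing this sequence.

#### 2.1.3 Two properties of random triples

We use all six orderings of each observed triple. The *triples at $i$* are the orderings $(i,j,k)$ that start with $i$. The following lemmas are proved in Appendix A.1.

**Lemma 1.** *Fix a semialgebraic condition $\Phi$ on $(\mathbb R^s)^3$. With high probability, the following hold for all $m\ge\tau$ and all $z_1,\dots,z_n\in\mathbb R^s$, with uniform error terms.*

*(a) The fraction of observed ordered triples satisfying $\Phi(z_i,z_j,z_k)$ is within $o(1)$ of the fraction among all ordered triples.*

*(b) For all but $o(n)$ cameras $i$, we have $\deg(i)=(1+o(1))\Delta$, and the fraction of triples at $i$ satisfying $\Phi$ is within $o(1)$ of the fraction among all pairs $(j,k)$.*

The vectors $z_i$ can store cameras, estimates, thresholds and indicators of sets. We use finitely many conditions $\Phi$, so the lemma also covers estimates that depend on the data.

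**Lemma 2.** *There is $\eta\in(0,1/100)$ such that, with high probability, the following holds for all $m\ge\tau$. Every nonempty set $U$ of at most $\eta n$ cameras contains a camera at least $7/8$ of whose triples contain no other member of $U$.*

### 2.2 Sharp sampling and corruption thresholds

**Theorem 1.** *(i) Fix $\alpha<3/8$. With high probability, for all $m\ge\tau$, any two systems that $\alpha$-fit the same data are equivalent.*

*(ii) Uniqueness fails for $m<\tau$. If $\alpha>3/8$ and $m\ge C(\alpha)n\log n$, then with high probability every system $\alpha$-fits some data that an inequivalent system also $\alpha$-fits.*

*Proof.* (i) Let $P$ and $A$ both fit. Say that a triple *agrees* if $P$ and $A$ are equivalent on it. At each camera, a fraction at least $1-2\alpha>1/4$ of the observed triples agree. By Lemma 1(b), the same holds up to $o(1)$ among all triples, at all but $o(n)$ cameras. Hence some pair lies in at least $n/4$ agreeing triples. By (F1) these share one transformation. After a change of frame, $S=\{i:A_i\propto P_i\}$ therefore has at least $n/4$ members. Let $U$ be its complement.

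By (F1), no agreeing triple has exactly two members in $S$. Also, a pair in $U$ agrees with at most one member of $S$, since otherwise its transformation would be scalar. So only $O(n^2)$ agreeing triples meet both sets. If the smaller set had linear size, its cameras would have average agreeing fraction at most $1/4+o(1)$, a contradiction. Thus $|U|=o(n)$. If $U$ were nonempty, Lemma 2 would give a camera at which at most $1/8$ of the observed triples agree. Hence $U$ is empty.

(ii) For $m<\tau$, some camera is unconstrained. For the second claim, multiply half of the cameras by a nonscalar $H$ close to $I$. By (F1) this gives an inequivalent system. The two systems agree on all triples within either half. On each other triple, report one of the two tensors by a fair coin. For either system, each triple at a given camera is then wrong with probability at most $3/8+o(1)$. A Chernoff bound and a union bound over the cameras finish the proof. $\square$

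## 3 Synchronization in polynomial time

Call a system *$(\beta,\delta)$-spread* if, for $k=1,2,3$, at most $k\beta n$ of the $c_i$ lie within distance $\delta$ of any $k$-dimensional subspace of $\mathbb R^4$. For example, sample the centers independently from a fixed distribution that gives zero mass to every plane. For each $\beta>0$ there is then a $\delta>0$ for which they are spread with high probability.

In the next two theorems, the true cameras have integer entries of at most $L$ bits and the data are rational. *Efficient recovery* means that a deterministic algorithm outputs a system equivalent to $P$ in time polynomial in $L$ and the input length. It is required to succeed, with high probability, simultaneously for all $m\ge\tau$ and all admissible cameras and data.

**Theorem 2.** *Fix $\beta,\delta>0$ and $0\le\alpha<\frac38-\frac54\beta$. Efficient recovery is possible for $(\beta,\delta)$-spread systems.*

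**Theorem 3.** *Efficient recovery is possible*

*(i) for each fixed $\alpha<1/16$, for all systems in which every plane contains fewer than $n/5$ centers;*

*(ii) for $\alpha=0$, for all systems.*

The output also determines the missing blocks, the scales and the set of outliers. Part (ii) has no pairwise analogue, since even all the fundamental matrices do not determine collinear cameras [2].

We prove Theorem 2 in this section and Theorem 3 in Appendix A.4. Constants may depend on $\alpha,\beta,\delta$. Each geometric test involves boundedly many real variables and polynomials of bounded degree. It can therefore be decided in polynomial time, and rational witnesses for strict inequalities can be found [18]. We enlarge error bounds slightly when strictness is needed.

### 3.1 One round of label refinement

Call $j,k$ *separated* if $\operatorname{dist}(c_j,\operatorname{span}c_k)>\delta$. Call $j,j'$ *transversal at $i$* if $i,j$ are separated and $\operatorname{dist}(c_{j'},\operatorname{span}(c_i,c_j))>\delta$. We use the following elementary fact.

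**(F3)** Let $Z,Z'$ be hyperplanes in a Euclidean space of dimension at least $3$, whose normals make an angle with sine greater than $\delta$. Then $Z\cap Z'\ne0$, and every vector $v$ equals $z+z'$ with $z\in Z$, $z'\in Z'$ and $|z|+|z'|\le C|v|$.

This applies to $W_j,W_k\subset\mathbb R^4$ for a separated pair. It also applies to $W_i\cap W_j,\ W_i\cap W_{j'}\subset W_i$ for a transversal pair.

The algorithm repeats one procedure with two kinds of labels. Camera $i$ has a true label $\theta_i$ in a metric space. A *round of accuracy $\rho$* uses an alphabet of $q=O(1)$ labels for each camera. It also uses a test $\phi_t(a,b)\in\{0,1\}$ for each observed $t=(i,j,k)$, which compares a label of $i$ with a label of $j$. We require two properties.

- All but $o(n)$ cameras are *accurate*, meaning that their alphabet contains a label $x_i$ within $\rho$ of $\theta_i$.
- If $t$ is clean and $i,j$ are accurate, then $\phi_t(x_i,x_j)=1$.

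Extend $x$ arbitrarily to the other cameras. Let $s_x(i,a)$ be the fraction of triples $t=(i,j,k)$ at $i$ with $\phi_t(a,x_j)=1$. Although $x$ is unknown, these scores can be guessed.

**Lemma 3.** *Let $\varepsilon=1/30$. In polynomial time one can compute $C(q)$ tables $\tilde s$ with the following property. For every labeling $x$, some table satisfies $\max_a|\tilde s(i,a)-s_x(i,a)|\le\varepsilon$ for all but $\varepsilon n$ cameras.*

The proof is in Appendix A.2. Given a table, *accept* the label $a$ at $i$ if $\tilde s(i,a)\ge1-\alpha-2\varepsilon$.

**Lemma 4.** *For the table belonging to $x$, all but $(\varepsilon+o(1))n$ cameras $i$ are accurate and have the following properties. The label $x_i$ is accepted. Every accepted label passes the test against $x_j$ and $x_{j'}$ in two clean triples at $i$, where $j,j'$ are accurate and transversal at $i$.*

*Proof.* By Lemma 1(b), at all but $o(n)$ cameras only a fraction $o(1)$ of the triples have an inaccurate $j$. Thus $s_x(i,x_i)\ge1-\alpha-o(1)$. At all but $o(n)$ cameras it is also true that, for every two-dimensional $Z$, at most a fraction $2\beta+o(1)$ of the triples have $c_j$ within $\delta$ of $Z$. To see this, store the worst $Z$ for camera $i$ in $z_i$.

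An accepted label passes on clean triples with accurate $j$ that make up a fraction at least $1-2\alpha-3\varepsilon-o(1)$. This exceeds $2\beta$ by a constant. So we can choose first $j$ and then $j'$ among these triples. $\square$

The next step stops the set of lost cameras from growing between rounds.

**Lemma 5 (voting).** *Suppose that all but $n/20$ cameras have labels designated as good. Let each triple $(i,j,k)$ make at most one proposal for $i$. Suppose that the proposal is within $\rho'$ of $\theta_i$ whenever the triple is clean and $j,k$ are good and separated. Then one can compute labels within $3\rho'$ of the truth for all but $o(n)$ cameras. This $o(n)$ does not depend on earlier rounds.*

*Proof.* By Lemma 1(b), at all but $o(n)$ cameras such triples form a fraction at least $1-\alpha-\beta-\frac1{10}-o(1)>\frac12$. Choose a proposal that is the center of a smallest ball containing the proposals of more than half of the triples. This ball has radius at most $2\rho'$ and contains a proposal within $\rho'$ of $\theta_i$. $\square$

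### 3.2 Recovery of image metrics

We first find image coordinates in which the cameras are well conditioned. Labels are positive definite $3\times3$ matrices up to scale, and $\theta_i=P_iP_i^T$. If $\lambda_1\ge\lambda_2\ge\lambda_3$ are the eigenvalues of $b^{-1}a$, put
$$d(a,b)=\log_2(\lambda_1/\lambda_3),\qquad g(a,b)=\log_2(\lambda_1/\lambda_2).$$
Then $d$ is a metric and $d(a,b)=g(a,b)+g(b,a)$. Moving either argument by distance $\rho$ changes $g$ by at most $\rho$. For forms in dimension two, $d$ is likewise the logarithm of the ratio of the eigenvalues.

Through $l\mapsto P_i^Tl$, a label is a quadratic form on $W_i$, and $\theta_i$ is the Euclidean form. A clean local reconstruction gives the same picture, up to a linear change of $\mathbb R^4$ and a rescaling of each form. Our tests and proposals are invariant under these changes.

**Proposition 1.** *There is a constant $R_0$ with the following property. Suppose $R\ge R_0$ and we are given labels with $d(\omega_i,\theta_i)\le R$ for all but $o(n)$ cameras. In polynomial time one can compute $O(1)$ labelings, one of which has error at most $R/2$ for all but $o(n)$ cameras.*

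*Proof.* **Step 1: alphabets.** A ball of radius $R$ has no bounded net at scale $R/200$, so we use the epipoles to restrict the search. Each triple $(i,j,k)$ gives an epipole $e\in\mathbb R^3$, which is proportional to $P_ic_j$ if the triple is clean.

The sets $\{e:e^TNe>0\}$, with $N$ symmetric, have VC dimension at most $6$. By the $\varepsilon$-net theorem [19], there are epipoles $e_1,\dots,e_K$ at $i$, with $K$ an absolute constant, that meet every such set containing at least $1/20$ of the epipoles at $i$. We find them by exhaustive search.

Our assumption gives $1-\alpha-3\beta>1/10$. Apply Lemma 1(b) with the worst plane stored in $z_i$. For all but $o(n)$ cameras and every $l\ne0$, more than $1/20$ of the triples at $i$ are clean and have $c_j$ farther than $\delta$ from $(P_i^Tl)^\perp$. Since $(P_ic_j)^T\theta_i^{-1}(P_ic_j)\le1$, their epipoles satisfy
$$(l^Te)^2>\delta^2\,(l^T\theta_il)\,(e^T\theta_i^{-1}e).$$
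So one of the $e_s$ satisfies this too. Together with Cauchy–Schwarz, this gives
$$\delta^2\theta_i\preceq\sum_{s=1}^K\frac{e_se_s^T}{e_s^T\theta_i^{-1}e_s}\preceq K\theta_i .$$

Put $h=\lceil R/200\rceil$. As the alphabet, take the positive definite matrices among
$$\sum_s2^{p_s}\frac{e_se_s^T}{e_s^T\omega_i^{-1}e_s},\qquad p_s\in\{0,h,2h,\dots\}\cap[0,R].$$
There are at most $201^K$ of them. The ratios $e_s^T\omega_i^{-1}e_s/e_s^T\theta_i^{-1}e_s$ are within a factor $2^R$ of one another. Hence some label is within $\rho=h+\lceil\log_2(K/\delta^2)\rceil$ of $\theta_i$.

**Step 2: choosing a label.** The test asks that the restrictions of $a$ and $b$ to $W_i\cap W_j$ be within distance $2\rho$. Consider a camera as in Lemma 4 and an accepted label $a$. Its restrictions to $W_i\cap W_j$ and $W_i\cap W_{j'}$ are within $3\rho$ of the Euclidean form.

Normalize $a$ to equal $1$ on a unit vector common to these two subspaces. By (F3), its largest eigenvalue on $W_i$ is at most $C2^{3\rho}$. By the min–max principle, its second eigenvalue is at least $2^{-3\rho}$. Thus $g(a,\theta_i)\le6\rho+C$.

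Choose an accepted $b_i$ that minimizes the maximum of $g(a,b_i)$ over accepted $a$. The candidate $x_i$ shows that this minimum is at most $7\rho+C$. Taking $a=x_i$ gives $g(\theta_i,b_i)\le8\rho+C$. Therefore
$$d(b_i,\theta_i)=g(b_i,\theta_i)+g(\theta_i,b_i)\le\rho_1:=14\rho+C.$$

**Step 3: voting.** In a triple $(i,j,k)$, rescale $b_k$ to agree with $b_j$ on one nonzero vector of $W_j\cap W_k$. Propose the restriction to $W_i$ of
$$Q(v)=\min\{b_j(z)+b_k(z'):z\in W_j,\ z'\in W_k,\ z+z'=v\}.$$
Suppose the triple is clean and $j,k$ are separated, with errors at most $\rho_1$. After a common rescaling, (F3) gives $2^{-\rho_1-1}|v|^2\le Q(v)\le C2^{\rho_1}|v|^2$. Lemma 5 now gives error at most $6\rho_1+C=84\rho+C'$. This is at most $R/2$ for large $R$. We return one labeling for each table. $\square$

The labels $\omega_i=I$ have error $O(L)$. Apply Proposition 1 for $O(\log L)$ rounds, keeping all branches. There are $L^{O(1)}$ branches, and bit lengths remain polynomial because they grow by a bounded factor per round. One branch ends with error $O(1)$ on all but $o(n)$ cameras.

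On each branch, choose rational $E_i$ such that $E_i\omega_iE_i^T$ has condition number at most $2$. Replace $P_i,B_i$ by $E_iP_i,E_iB_i$, which leaves the centers unchanged. On the successful branch, all but $o(n)$ cameras now have condition number at most a constant $\kappa$. We call these cameras *regular*.

### 3.3 Recovery of approximate cameras

Labels are now nonzero $3\times4$ matrices up to scale, with $\theta_i=P_i$ and
$$d(A,B)=\min_\pm\big\|A/\|A\|_F\pm B/\|B\|_F\big\|_F .$$
Halve $\delta$ and double $\kappa$. The hypotheses then hold for every system $PH$ with $H$ in a fixed neighborhood of $I$. Only regular cameras will count as accurate or good.

**Lemma 6.** *The following hold for regular cameras, invertible matrices $G,G_h$, and $\rho$ below a constant.*

*(a) If $j,k$ are separated and $d(P_hG,P_h)\le\rho$ for $h=j,k$, then $G\propto I+O(\rho)$.*

*(b) If $j,j'$ are transversal at $i$, and $d(P_iG_h,a)\le\rho$ and $d(P_hG_h,P_h)\le\rho$ for $h=j,j'$, then $d(a,P_i)=O(\rho)$.*

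*Proof.* Normalize the cameras and $a$ to have norm $1$.

(a) On $W_h$ we have $G^T=\nu_h(I+O(\rho))$ with $\nu_h\neq 0$. Evaluating on $W_j\cap W_k$ gives $\nu_k=\nu_j(1+O(\rho))$. Now apply (F3).

(b) Define $F$ on $W_i$ by $F(P_i^Tl)=a^Tl$, so that $\|F\|=O(1)$. There are nonzero $\mu,\mu'$ such that every unit $v\in W_i\cap W_h$ satisfies
$$G_h^Tv=\mu(Fv+O(\rho))=\mu'(v+O(\rho)).$$
Hence $\nu_h=\mu'/\mu$ is $O(1)$, and $F=\nu_hI+O(\rho)$ on $W_i\cap W_h$. The two subspaces meet, so $\nu_j-\nu_{j'}=O(\rho)$. By (F3), $F=\nu_jI+O(\rho)$ on $W_i$. Thus $a=\nu_jP_i+O(\rho)$. $\square$

In a round of accuracy $\rho$, the test asks for an invertible $G$ with $d(a,B_iG)\le\rho$ and $d(b,B_jG)\le\rho$. Each camera chooses any accepted label $b_i$. By Lemmas 4 and 6(b), for the right table these labels have error at most $C\rho$ on all but $n/20$ cameras.

For the vote, a triple $(i,j,k)$ finds an invertible $G$ with $d(b_h,B_hG)\le C\rho$ for $h=j,k$, and proposes $B_iG$. By Lemmas 6(a) and 5, one of the $O(1)$ outputs of the round has error at most $C_1\rho$ on all but $o(n)$ cameras.

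Taking each alphabet to be a fine net of the whole label space, we reach any prescribed constant accuracy with $O(1)$ branches. Exact recovery needs polynomially many further rounds, so we can no longer keep all branches.

**Proposition 2.** *Let $r$ be below a constant, and suppose we are given $A$ with $d(A_i,P_i)\le r$ for all but $o(n)$ cameras. In polynomial time one can compute a single labeling that is within $r/2$ of $PH$ on all but $o(n)$ cameras, for some $H=I+O(r)$.*

The proof, in Appendix A.3, shows that any output consistent with enough triples will do. This is the step that dictates the constant $\frac38-\frac54\beta$.

We iterate Proposition 2 from a small constant $r_0$, replacing $P$ by $PH$ each time. The total change of frame is $I+O(r_0)$, so the hypotheses persist. After each round we store $O(\log(1/r))$ bits per entry.

### 3.4 Synchronization algorithm

It remains to round the estimates and correct the last $o(n)$ cameras.

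**Lemma 7.** *Let $\alpha<3/8$, and let $P$ be a rational system with a known polynomial bound on its bit lengths. Given $A_i\propto P_i$ for all but $o(n)$ cameras, one can recover all of $P$ in polynomial time.*

*Proof.* Let $V(A)$ count the observed triples on which $A$ is not equivalent to the local reconstruction. As long as possible, decrease $V$ by replacing one camera with a resection that, once normalized, obeys the bit bound. There are at most $m$ steps.

Let $U$ be the current set of wrong cameras, and let $e_1(U)$ count the triples meeting $U$ exactly once. By (F1), every clean triple of this kind is violated. Hence
$$V(A)-V(P)\ge e_1(U)-2\alpha\sum_{i\in U}\deg(i).$$
Initially $V(A)-V(P)\le o(m)$ by Lemma 1(a). If $|U|$ ever reached $\lfloor\eta n\rfloor$, the right side would be at least $3\eta((1-\eta)^2-\frac34)m-o(m)$. This is impossible, so $|U|<\eta n$ throughout.

If $U\ne\emptyset$, take the camera $i$ given by Lemma 2. Its current value satisfies at most a fraction $\frac18+\alpha<\frac12$ of its triples. The value $P_i$ is a resection and satisfies at least a fraction $\frac78-\alpha>\frac12$. So the procedure stops only when $U=\emptyset$. $\square$

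**Algorithm 1.** For $L=1,2,4,\dots$, do the following.

1. Compute local reconstructions and the list of image metrics (Section 3.2).
2. On each branch, compute a list of initial cameras. Refine each by Proposition 2, abandoning a branch if a step fails.
3. For each result and each observed triple, move to the frame of that triple's local reconstruction and round to rational cameras.
4. Apply Lemma 7 and undo the $E_i$. Return the result if it is a system that $\alpha$-fits the data.

*Proof of Theorem 2.* By Theorem 1, any returned system is correct. Consider the successful branch once $L$ is large enough. Let $N$ be a polynomial bound on the bit lengths of the $E_iP_i$, again written $P_i$, and of the local reconstructions. After $O(N)$ refinements, the estimates $A_i$ are within $r=2^{-C'N}$ of $P_iH$ on all but $o(n)$ cameras. Here $H$ is near $I$ and $C'$ is as large as we wish.

Some clean triple $t$ contains two regular, separated cameras $j,k$ with this accuracy. Write its local reconstruction as $B_h\propto P_hH_t$. By (F1), $H_t$ can be taken rational with $O(N)$ bits. Step 3 finds an invertible $G$ with $d(A_h,B_hG)\le2r$ for $h=j,k$. Lemma 6(a) gives $H^{-1}H_tG\propto I+O(r)$. Therefore
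$$d(A_iG^{-1},P_iH_t)\le2^{O(N)}r$$
for all but $o(n)$ cameras. Divide each estimate by an entry of largest absolute value. For $C'$ large, continued fractions then recover $P_iH_t$ exactly, up to scale, for these cameras. Lemma 7 corrects the rest. $\square$

## 4 Conclusion

With uniformly random triples and noiseless inliers, unknown block scales cost no extra samples. The cameras are determined once each has been seen, even with any fixed corruption rate below $3/8$. For rational cameras they can be computed efficiently under the hypotheses of Theorems 2 and 3.

Several limitations remain. The algorithm has very large constants and is a complexity result, so we report no experiments. It uses the geometry of each block as well as global structure, and we do not prove convergence of the iteration in [1]. We do not treat inlier noise or nonuniform sampling. Finally, it is open whether polynomial time reaches $3/8$ for all systems with distinct centers.

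## A Appendix

### A.1 Proof details for Lemmas 1 and 2

Put $m_0=\lceil0.33\,n\log n\rceil$. With high probability $\tau\ge m_0$.

*Proof of Lemma 1.* Any $M$ polynomials of bounded degree in $v\le M$ variables have at most $(CM/v)^v$ sign patterns [21]. So, as $z$ varies, $\Phi$ cuts out at most $(Cm/n)^{sn}$ subsets of any $2m$ triples. The Vapnik–Chervonenkis inequality [20] bounds the probability of a deviation greater than $\epsilon$ by
$$4(Cm/n)^{sn}e^{-m\epsilon^2/8}.$$
Take $\epsilon=(\log n)^{-1/4}$, and sum over $m\ge m_0$ and the six orderings. This proves (a).

For (b), let $N_i$ count the triples at $i$ that satisfy $\Phi$, and let $p_i$ be the fraction among all pairs $(j,k)$. Add a coordinate to $z_i$ recording the sign of $nN_i/(6m)-p_i$. Applying (a) to each sign gives $\sum_i|nN_i/(6m)-p_i|=o(n)$. Do the same for the condition that is always true, and use Markov's inequality. $\square$

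*Proof of Lemma 2.* First let $m_0\le m\le n\log n$. Call a camera *low* if its degree at time $m_0$ is below $(\log n)/100$. Every other camera has degree at least $\Delta/300$ at time $m$.

Two given cameras are joined by a path of at most two triples, among the first $n\log n$, with probability $O(\log^2n/n)$. Condition on the triples of such a path. The number of other triples up to time $m_0$ that meet the two cameras is binomial with mean $(1.98+o(1))\log n$. So both cameras are low with conditional probability at most $n^{-1.8}$. By a union bound, with high probability no two low cameras are within distance two.

For $m>n\log n$, a degree is below $\Delta/300$ with probability at most $e^{-0.97\Delta}$. The sum over $i$ and $m$ is $o(1)$. In this range we call no camera low.

Next let $\gamma=10^{-5}$ and $\eta=(\gamma/e)^2$. The probability that some set of size $u\le\eta n$ meets at least $\gamma\Delta u$ triples in two or more cameras is at most
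$$\binom nu\Big(\frac{eu}{\gamma n}\Big)^{\gamma\Delta u}\le\Big(\frac un\Big)^{\gamma\Delta u/4}\le n^{-\gamma\Delta/4}$$
for large $n$. The sum over $u$ and $m\ge m_0$ is $o(1)$.

Suppose $U$ violates the lemma at some $m\ge\tau$. Each low member then has a neighbor in $U$. These neighbors are distinct and not low, so at least half of $U$ is not low. Hence at least $\frac{|U|}2\cdot\frac\Delta{300}\cdot\frac18\cdot\frac13>\gamma\Delta|U|$ triples meet $U$ in two or more cameras. This is a contradiction. $\square$

### A.2 Proof details for Lemma 3

Index rows and columns by $[n]\times[q]$, and define
$$M_{(i,a),(j,b)}=\frac{n^2}{6m}\sum_{t=(i,j,\cdot)}\phi_t(a,b).$$
Define $\Gamma$ in the same way with $\phi_t\equiv1$, so that $0\le M\le\Gamma$. Let $\langle X,Y\rangle$ be the average of the entrywise products, and let $J$ be the all-ones matrix. By Lemma 1(a), $\langle\mathbf 1_{S\times T},\Gamma-J\rangle=o(1)$ uniformly over rectangles.

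The deterministic algorithm of Alon and Naor [22] finds, for any matrix $X$, a rank-one sign matrix $f$ for which $\langle f,X\rangle$ is at least an absolute constant times the maximum over such matrices.

Let $\psi(0)=0$ and $\psi'(u)=\min(1,\max(0,u))$. Then
$$\psi(u)\ge u_+-\tfrac12,\qquad\psi(u+h)\le\psi(u)+h\psi'(u)+h^2/2.$$
Fix a small rational $\gamma>0$ and start from $F_0=0$. At step $s$, put $D_s=\psi'(\gamma F_s)$ entrywise, and apply [22] to $M-D_s$ to get $f_s$. Stop if $\langle f_s,M-D_s\rangle\le\gamma$. Otherwise put $F_{s+1}=F_s+f_s$.

Suppose the process completes $T=\lceil2/\gamma^2\rceil$ steps. Then
$$\gamma\langle(F_T)_+,J\rangle-\tfrac12\le\langle\psi(\gamma F_T),J\rangle\le\gamma\sum_{s<T}\langle f_s,D_s\rangle+\tfrac{T\gamma^2}2\le\gamma\langle F_T,M\rangle-\tfrac{T\gamma^2}2 .$$
The matrix $F_T$ is bounded and is constant on each of at most $4^T$ rectangles. Hence $\langle F_T,M\rangle\le\langle(F_T)_+,\Gamma\rangle=\langle(F_T)_+,J\rangle+o(1)$. This gives $1\le\frac12+o(1)$, a contradiction.

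So the process stops with a matrix $D$ that has entries in $[0,1]$ and at most $2^T$ classes of equal columns. It satisfies $\|(M-D)y\|_1\le C\gamma q^2n^2$ for every $0/1$ vector $y$.

Let $y$ be the indicator vector of a labeling $x$. Then $(My)_{(i,a)}/n=s_x(i,a)\deg(i)/\Delta$. For small $\gamma$, Markov's inequality and Lemma 1(b) show that $(Dy)_{(i,a)}/n$ is within $\varepsilon/2$ of $s_x(i,a)$ for all $a$, at all but $\varepsilon n$ cameras. Finally, $Dy/n$ depends only on the sums of $y/n$ over the column classes. Enumerating these sums on a fixed fine grid gives the tables. $\square$

### A.3 Proof details for Proposition 2

Write $1-2\alpha=\frac14+\frac52\beta+\sigma$ with $\sigma>0$. We choose a constant $\zeta$ much smaller than $\sigma$, and then a constant $\xi$ small in terms of $\zeta$.

Run a round in which the alphabet of camera $i$ is a $\xi r$-net of the ball of radius $r$ about $A_i$. Its size is bounded independently of $r$. Put $\rho=C_1\xi r$. Select any output $A'$ for which all but $\zeta n$ cameras $i$ satisfy both of the following.

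- $d(A_i',A_i)\le2r$.
- At least a fraction $1-\alpha-\zeta$ of the triples at $i$ admit an invertible $G$ with $d(A'_h,B_hG)\le\rho$ for all three cameras $h$.

By Lemma 1(b), the output of the right table qualifies. We show that every qualifying output is within $C(\zeta)\rho$ of some $PH$, with $H=I+O(r)$, on all but $O(\zeta n)$ cameras. One more vote then gives error $C'(\zeta)\xi r<r/2$ on all but $o(n)$ cameras, as required.

**Step 1: aligned triples.** Put $\operatorname{err}_G(i)=d(A'_i,P_iG)$. Call any triple *aligned* if some invertible $G$ has $\operatorname{err}_G\le\rho$ on its three cameras.

Discard the cameras that are not regular, have $d(A_i',P_i)>3r$, fail the selection conditions, or are exceptional in Lemma 1(b) for alignment. There are $O(\zeta n)$ of them. At each remaining camera, a fraction at least $1-2\alpha-O(\zeta)$ of all pairs consist of remaining cameras and complete an aligned triple. From now on we consider only remaining cameras.

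By Lemma 6(a), the matrix of an aligned triple containing a separated pair is proportional to $I+O(r)$. The same lemma gives the following for two such matrices $G,G'$ and $v\le r$:
$$\operatorname{err}_G,\operatorname{err}_{G'}\le v\text{ on a separated pair}\quad\Longrightarrow\quad\operatorname{err}_G(i)\le\operatorname{err}_{G'}(i)+Cv\ \text{ for all }i.\tag{$*$}$$

At most $\beta n^2$ ordered pairs are not separated. So some separated pair lies in at least $(1-2\alpha-\beta-O(\zeta))n$ aligned triples. Let $H$ be the matrix of one of them. Put $\Lambda=C+1$ and
$$S_p=\{i:\operatorname{err}_H(i)\le\Lambda^p\rho\}.$$
By $(*)$, $|S_1|\ge(\frac14+\frac32\beta)n$. For some $1\le p\le1/\zeta+1$, the set $S_{p+1}\setminus S_p$ has at most $\zeta n$ members. Discard these too. Let $S=S_p$, and let $U$ be the set of remaining cameras outside $S$. We choose $\xi$ so small that $\Lambda^{p+1}\rho\le r$.

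**Step 2: triples meeting both sets.** By $(*)$, a separated pair in $S$ cannot form an aligned triple with a camera in $U$.

Next fix a separated pair in $U$. Suppose it forms aligned triples with two separated cameras $s,s'\in S$, and let $G$ be the matrix of the first. Applying $(*)$ to the pair in $U$ gives $\operatorname{err}_G\le\Lambda\rho$ at both $s$ and $s'$. Applying $(*)$ to $s,s'$ then puts the original pair in $S_{p+1}$, a contradiction. So at most $\beta n$ cameras of $S$ form aligned triples with the pair.

Let $x=|S|/n$ and $u=|U|/n$, so that $x+u\le1$. There are at most $\beta xu\,n^3$ aligned triples in $S\times S\times U$. There are at most $(\beta u^2+\beta ux)n^3\le\beta u\,n^3$ in $U\times U\times S$.

**Step 3: $U$ is empty.** If $0<u\le\frac12$, averaging over the cameras in $U$ gives
$$1-2\alpha-O(\zeta)\le u^2+\beta(1-u)+2\beta\le\tfrac14+\tfrac52\beta .$$
The last inequality follows from convexity in $u$, since $\beta<3/10$.

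If $u>\frac12$, then $\frac14+\frac32\beta\le x\le\frac12$, and averaging over $S$ gives
$$1-2\alpha-O(\zeta)\le x^2+\beta(1-x)(2+1/x)\le\tfrac14+\tfrac52\beta .$$
Here the middle expression is convex in $x$. At $x=\frac12$ it equals $\frac14+2\beta$. At the left endpoint it is below the right side by at least $(3-26\beta+120\beta^2)/(16+96\beta)>0$.

Both cases contradict $\sigma>0$ when $\zeta$ is small. Hence $U$ is empty, and $\operatorname{err}_H\le\Lambda^p\rho$ on all but $O(\zeta n)$ cameras. $\square$

### A.4 Proof details for Theorem 3

*Proof of (i).* Choose $\beta>1/4$ with $\alpha<\frac38-\frac54\beta$. We find an equivalent system with $O(L)$-bit entries that is $(\beta,\delta)$-spread, with $\delta$ depending only on $\beta$. It has the same tensors up to scale, so Theorem 2 then applies.

Consider $f(M)=\frac1n\sum_i\log_2(c_i^TMc_i)$ on positive definite $M$ with determinant $1$. Any four centers are coplanar or have determinant at least $2^{-O(L)}$ in absolute value. Thus, for a unit vector $v$ and a large constant $C$, the centers with $|v^Tc_i|<2^{-CL}$ are coplanar. There are fewer than $n/5$ of them.

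If the top eigenvalue of $M$ is $2^\mu$, its least eigenvalue is at least $2^{-3\mu}$. Taking $v$ to be the top eigenvector gives
$$f(M)\ge\tfrac45\mu-\tfrac35\mu-O(L).$$
Since $f(I)=0$, a minimizer exists and has $\mu=O(L)$.

At the minimizer, the unit vectors $u_i\propto M^{1/2}c_i$ satisfy $\frac1n\sum_iu_iu_i^T=I/4$. So at most $kn/(4-16\delta^2)$ of them are within $2\delta$ of a given $k$-dimensional subspace. This is at most $k\beta n$ for small $\delta$. The $u_i$ are the centers of the cameras $P_iM^{-1/2}$. Approximating $M^{-1/2}$ to $O(L)$ bits moves them by less than $\delta$, and clearing denominators gives the required system. $\square$

*Proof of (ii).* We run the algorithm of (i) alongside the procedure below, and accept any system that fits the data. By Theorem 1 it is correct. So we may assume that a plane contains the centers of a set $V$ of at least $n/5$ cameras.

**Step 1: finding a common plane.** For each observed triple, choose a rational plane through its local centers. Let $\pi$ be its covector in the true frame. The local reconstruction gives image lines $l_i$ with $P_i^Tl_i\propto\pi$ for the three cameras.

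We propagate these lines. If $l_i$ is known and the local plane $B_i^Tl_i$ contains all three centers of another triple $(i,j,k)$, solve $B_j^Tl_j=B_k^Tl_k=B_i^Tl_i$. Store each line as a primitive integer vector. This reaches a connected component $S$ of the observed triples whose centers lie on $\pi$.

We claim that $|S|\ge n/6$ for some starting triple. By Lemma 1(a), the observed triples inside any set of linear size have a component containing all but $o(n)$ of its members. Otherwise the set would split into two parts of linear size with no such triple meeting both. If the large component of $V$ contains a noncollinear triple, start there. If not, Lemma 1(a) shows that all but $o(n^3)$ triples in $V$ are collinear. Then some line contains $|V|-o(n)$ centers, and we start in the large component of those cameras.

**Step 2: the plane fixes the scales.** For $i\in S$, normalize $P_i$ by $P_i^Tl_i=\pi$. In each observed triple inside $S$, rescale the local cameras so that the three vectors $B_h^Tl_h$ are equal. Then $B_h=P_hH_t$ with a single $H_t$ and no remaining scalars. We can therefore compute the space $\mathcal K$ of all $(y_i)_{i\in S}$ such that
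$$(y_i;y_j;y_k)\in\operatorname{range}[P_i;P_j;P_k]$$
for every observed triple inside $S$. It contains $(P_iX)_{i\in S}$ for every $X\in\mathbb R^4$.

By Lemma 1(a), each $y\in\mathcal K$ satisfies this relation on all but $o(n^3)$ triples in $S$. So some pair $j,k$ satisfies it with all but $o(n)$ cameras of $S$. Since $[P_j;P_k]$ has rank $4$, there is one $X$ with $y_i=P_iX$ for all these cameras. For each choice of the exceptional set, such $y$ form a subspace of $\mathcal K$. A real vector space is not a finite union of proper subspaces. Hence one set $S'\subset S$, with $|S\setminus S'|=o(n)$, works for all of $\mathcal K$.

**Step 3: recovery.** A basis matrix of $\mathcal K$ has blocks $Y_i=P_iZ$ for $i\in S'$, where $Z$ has rank $4$. Guess $j,k\in S'$ and keep four columns on which $[Y_j;Y_k]$ has rank $4$. This gives $P_iH$ for all $i\in S'$, with $H$ rational of polynomial bit length.

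Now give every camera the most frequent resection among its triples whose other two cameras are in $S$. By Lemma 1(b), at all but $o(n)$ cameras a fraction at least $1/36-o(1)$ of the triples have both others in $S'$. Only a fraction $o(1)$ have both others in $S$ but not both in $S'$. So all but $o(n)$ cameras are correct, and Lemma 7 completes the recovery. $\square$
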